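\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand\theassumption{A.\arabic{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{Optimal Recognition of Dynamic Ranking Groups\\ on Arbitrary Comparison Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

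\begin{abstract}
Items compared in pairs over time often fall into a few groups with nearly equal score trajectories. This paper determines when these groups can be recovered exactly in the dynamic Bradley-Terry model. For a bounded number of groups, we give conditions that are necessary and sufficient, up to constants, on every comparison graph. With $n$ items and log-scores of smoothness $\beta\ge1$, the smallest squared $L_2$ separation that permits error probability $1/n$ has order $\log n/\lambda+\{\log n/(\lambda\Lambda)\}^{2\beta/(4\beta+1)}$. Here $\lambda$ is the minimum cut of the graph and $\Lambda$ is the smallest cut that leaves all groups intact. This strengthens the group consistency theorem of Lu, Shi and Tian, which needs many comparisons of every pair, consecutively labelled groups and a polynomially larger separation. We also give a polynomial-time algorithm. When the group sizes are unrestricted, it attains the optimal rate on every graph whose minimum cut exceeds a fixed power of $\log n$.
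\end{abstract}

\section{Introduction}
The Bradley-Terry (BT) model \citep{BT} turns pairwise preferences into scores. Its dynamic versions let the scores vary smoothly in time \citep{Bong,Karle}. When many items have almost the same ability, a complete ranking mostly reflects noise, and a partition into groups is a more reliable summary.

\citet{LST} prove that such a partition can be recognized consistently in the dynamic model. They apply a fused group penalty to a kernel spectral estimator, in a design where every pair of the $n$ items is compared $M$ times. Let $B$ be the number of groups and $\Delta$ the $L_2$ separation between their log-scores. As shown in Section~\ref{sec:compare}, the conditions of their group consistency theorem force
\begin{equation}\label{eq:old}
M\gg n^{1/4},\qquad \Delta^2\gg B^5(nM)^{-4/5}\log(nM).
\end{equation}
The groups must have comparable sizes. Moreover, the penalty links item $i$ to item $i+1$, so the theorem concerns labellings in which each group is an interval. This leaves three questions.

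$\bullet$ What is the smallest separation at which the groups can be recognized?

$\bullet$ Which features of the design matter when most pairs never meet?

$\bullet$ What can be achieved in polynomial time without an ordering of the items?

Several lines of work bear on these questions. For static scores, grouping has been studied through fused penalties \citep{MV,TS} and Bayesian block models \citep{SF}. Recent entrywise bounds for static scores on general graphs are expressed through effective resistances or the spectral gap \citep{HLX,YM}. They do not exploit groups, and they are uninformative on a long path with few comparisons per edge. The closest work on general graphs is that of \citet{CSG}. They recover labels from a known finite alphabet whose differences pass through a known channel. Their conditions involve the minimum cut and the number of small cuts, and they match for homogeneous graphs. Our labels are unknown functions, which have to be learned together with the partition. The cost of unknown centers is well understood for Gaussian mixtures, where every item has its own independent observation \citep{GV,Ndaoud,EGV}. We determine this cost when the observations are comparisons along an arbitrary graph.

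Our contributions are the following.

$\bullet$ {\bf Group consistency on every design.} Theorem~\ref{thm:upper} allows any connected comparison graph, any group sizes and any labelling. Its conditions are implied by those of \citet{LST}, also when $B$ grows. For constant $B$ and $\Delta$, a total of $O(n\log n)$ comparisons can suffice, whereas \eqref{eq:old} requires more than $n^{9/4}$.

$\bullet$ {\bf A matching lower bound on every design.} Theorem~\ref{thm:lower} shows that, for bounded $B$, both the condition and the error exponent of Theorem~\ref{thm:upper} are optimal up to constants. This holds for each graph separately.

$\bullet$ {\bf An efficient algorithm.} Theorem~\ref{thm:poly} attains the optimal rate for unrestricted group sizes in polynomial time, for bounded $B$ and a minimum cut that is at least polylogarithmic. Proposition~\ref{prop:low} gives evidence that the faster rate available for large groups cannot always be attained efficiently.

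{\bf Notations} Time is rescaled to $[0,1]$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$. With $r=\lceil\beta\rceil-1$, the norm $\|g\|_{C^\beta}$ is the maximum of $\|g\|_\infty,\ldots,\|g^{(r)}\|_\infty$ and the $(\beta-r)$-H\"older constant of $g^{(r)}$. We write $[n]=\{1,\ldots,n\}$, $a\vee b=\max\{a,b\}$ and $\sigma(x)=1/(1+e^{-x})$. The letters $c$ and $C$ denote positive constants that depend only on the parameters $(\beta,L)$ of Assumption~\ref{asm:smooth} and may change between occurrences. Throughout, $n\ge3$, $B\ge2$ and $0<\Delta\le1$.

\section{Ranking Group Recognition}

\subsection{Dynamic Bradley-Terry Model on a Graph}
The design is a fixed connected multigraph on $[n]$, with one edge $e\in E$ for each comparison. Each edge is oriented from $e^+$ to $e^-$, and we write $\nabla_e h=h_{e^+}-h_{e^-}$. Item $i$ has score $\pi_i^*(t)>0$ and log-score $\theta_i(t)=\log\pi_i^*(t)$. We observe independent pairs $(t_e,y_e)$, $e\in E$, where
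\[
t_e\sim\mathrm{Uniform}[0,1],\qquad y_e\mid t_e\sim\mathrm{Bernoulli}\big(\sigma(\nabla_e\theta(t_e))\big).
\]
Reversing an edge replaces $y_e$ by $1-y_e$. The \emph{complete design} has $M$ edges between every two items.

The items form an unknown partition $G$ with at most $B$ groups. For $S\subseteq[n]$, let $\partial S$ be the set of edges with exactly one end in $S$. Define
\begin{gather*}
\lambda=\min_{\emptyset\ne S\subsetneq[n]}|\partial S|,\qquad
N(w)=\#\{S\subseteq[n]:|\partial S|\le w\},\\
\Lambda(G)=\min\{|\partial S|:\ \emptyset\ne S\subsetneq[n]\text{ is a union of blocks of }G\},
\end{gather*}
with $\Lambda(G)=\infty$ if $G$ has one block. We always have $\Lambda(G)\ge\lambda$ and $N(\lambda)\ge4$. In the complete design, $\lambda=(n-1)M$. If there are at least two groups and the smallest has $n_{\min}$ items, then $\Lambda(G)=n_{\min}(n-n_{\min})M$.

Our procedures take as inputs the bound $B$, a lower bound $\Delta$ on the separation, and the smoothness parameters $(\beta,L)$. The first procedure also takes a finite number $\Lambda$ with $0<\Lambda\le\Lambda(G)$. The choice $\Lambda=\lambda$ is always valid.

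\subsection{Recognition of Groups by a Tournament}\label{sec:tour}
Following the principle of \citet{LeCam} and \citet{Birge}, we build the estimator from tests between pairs of candidate partitions.

Divide $[0,1]$ into $p=\lceil(C_1B/\Delta)^{1/\beta}\rceil$ equal intervals, where $C_1$ is a large constant. Let $V$ be the space of functions that are polynomials of degree less than $\beta$ on each interval. Let $\Pi$ be the orthogonal projection onto $V$, and define $\Phi_t\in V$ by $\langle\Phi_t,v\rangle=v(t)$ for $v\in V$. Let $\ell$ equal $\sigma^{-1}$ on $[\sigma(-L),\sigma(L)]$, continued linearly to $\mathbb R$ with matching slopes. For a set $F$ of oriented edges, put
\[
\hat g_F=\Pi(\ell\circ\hat q_F),\qquad \hat q_F=\frac1{|F|}\sum_{e\in F}y_e\Phi_{t_e},
\]
and let $\hat g_\emptyset=0$.

A \emph{candidate} is a partition $\cP$ with at most $B$ blocks and $\Lambda(\cP)\ge\Lambda$. Fix two different candidates $\cP$ and $\cQ$. Their \emph{cells} are the nonempty intersections of a block of $\cP$ with a block of $\cQ$. The edges between two distinct cells form a \emph{bundle}. There are at most $B^2$ cells and at most $B^4$ bundles. Two distinct cells \emph{conflict} if they lie in a common block of one of the two candidates. The test uses two chains of bundles, chosen by a fixed rule that does not involve the data.

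\emph{Witness chain.} Let $D=D(\cP,\cQ)$ be the largest number such that some two conflicting cells are joined by a path of bundles, each of size at least $D$. Among all such paths, take one with the fewest bundles and orient its edges along the path. It has at most $B$ bundles, because any $B+1$ cells include two that conflict. One candidate, which we call \emph{joining}, puts the two ends in one block. The other, which we call \emph{splitting}, puts the first end in a block $Q$ and the last in a different block $Q'$.

\emph{Reference chain.} If $D\ge\Lambda/B^4$, this is the witness chain. Otherwise, take distinct blocks $Q=Q_0,\ldots,Q_r=Q'$ of the splitting candidate and, for each $i$, one bundle of size at least $\Lambda/B^4$ oriented from $Q_{i-1}$ to $Q_i$. Such a sequence exists: every nonempty proper union of blocks has at least $\Lambda$ boundary edges, and hence has a boundary bundle of the required size.

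Divide every bundle once into two halves whose sizes differ by at most one. Let $\hat a_j$ and $\hat b_j$ be the sums of $\hat g_F$ over the $j$-th halves $F$ of the bundles in the witness and reference chains, respectively. The splitting candidate wins if
\begin{equation}\label{eq:duel}
T(\cP,\cQ):=\langle2\hat a_1-\hat b_1,\hat b_2\rangle>\Delta^2/4,
\end{equation}
and the joining candidate wins otherwise. The estimator $\hat G$ is the candidate that wins all its tests, or the one-block partition if there is none.

\begin{remark}
The witness chain contains the comparisons on which the candidates disagree, and there may be too few of them to estimate a curve. The reference chain supplies the direction in which to look. If the splitting candidate is true, both chains estimate the same curve. If the joining candidate is true, the witness chain estimates zero.
\end{remark}

\subsection{Recognition of Groups by Contraction}\label{sec:contract}
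The tournament may have exponentially many candidates. Our second procedure finds well-connected parts of the graph, merges items of the same group within them, and repeats.

Consider a multigraph $H$ whose vertices are disjoint sets of items and whose edges are some of the comparisons between different sets. We use $\nabla_e$ also for functions of these vertices. For $0<\gamma\le1$, we call $H$ a \emph{$\gamma$-piece} if it carries vertex weights $d_u\ge\lambda\vee\deg_H(u)$ such that $\sum_ud_u\le2n^2\lambda$ and
\begin{equation}\label{eq:gap}
\sum_{e\in H}(\nabla_eh)^2\ge\gamma\min_{s\in\mathbb R}\sum_ud_u(h_u-s)^2\quad\text{for all }h.
\end{equation}
Two vertices $u,v$ of a piece are tested as follows. Give the comparisons independent labels $\chi_e$, uniform on $\{0,1,2\}$. Divide $[0,1]$ into $p_0=\lceil\lambda^{1/4}\rceil$ equal intervals. For each such interval $I$, let $W_e^I=3p_0y_e\one\{\chi_e=0,\,t_e\in I\}$ and find $\tilde\vartheta^I$ with
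\begin{equation}\label{eq:pilot}
\Big|\sum_{e\in H}\{\ell^{-1}(\nabla_e\tilde\vartheta^I)-W_e^I\}\nabla_e\one_{u'}\Big|\le1\quad\text{for every vertex }u'.
\end{equation}
Since $\sigma'(L)\le(\ell^{-1})'\le1/4$, these sums form the gradient of a smooth function that is strongly convex modulo constants. Gradient descent therefore finds $\tilde\vartheta^I$ in polynomial time. For $t\in I$, let $\tilde g_e(t)$ be $\nabla_e\tilde\vartheta^I$ truncated to $[-L,L]$.

Let $\cL$ be the Laplacian of $H$ and solve $\cL h=\one_u-\one_v$. Then $f_e=\nabla_eh$ is the unit electrical flow from $u$ to $v$, and $R_H(u,v)=h_u-h_v=\sum_ef_e^2$ is the effective resistance. Using the space $V$ with $p=\lceil(C_1/\Delta)^{1/\beta}\rceil$, define
\[
Z_e=\tilde g_e(t_e)+\frac{y_e-\sigma(\tilde g_e(t_e))}{\sigma'(\tilde g_e(t_e))},\qquad
X_j=3\sum_{e\in H:\,\chi_e=j}f_eZ_e\Phi_{t_e},\qquad T_{uv}=\langle X_1,X_2\rangle.
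\]

Pieces are found by Cheeger's inequality \citep{Chung}. It states that if $d_u\ge\deg_H(u)$ and \eqref{eq:gap} fails, then an eigenvector sweep finds a nonempty vertex set $S$ with at most half of the total weight and with at most $\sqrt{2\gamma}\sum_{u\in S}d_u$ boundary edges in $H$. Algorithm~\ref{alg} combines recursive splitting \citep{KVV} with the sparse certificates of \citet{NI}. Related decompositions into parts of small resistance diameter appear in \citet{AALG}.

\begin{algorithm}[tbh]
\caption{Group Recognition by Contraction}\label{alg}
\begin{algorithmic}
\REQUIRE Comparisons $(t_e,y_e)_{e\in E}$ and parameters $B,\Delta,\beta,L$.
\ENSURE A partition $\tilde G$.
\STATE Let $\cP$ consist of singletons, and set $\gamma=1/\{128B^2\log_2^2(2n)\}$.
\REPEAT
\STATE Contract each block of $\cP$ to a vertex and delete loops.
\STATE Remove $\lambda$ maximal spanning forests in turn. Let $H_0$ be their union and $d_u=\deg_{H_0}(u)$.
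\STATE Keeping $d$ fixed, split $H_0$ by Cheeger cuts until every induced part satisfies \eqref{eq:gap}.
\STATE In each part $H$, link $u\ne v$ if $R_H(u,v)\le4B^2/\lambda$ and $T_{uv}\le\Delta^2/4$.
\STATE Merge the blocks of $\cP$ that are connected by links.
\UNTIL{no link was made or $\cP$ has one block}
\RETURN $\tilde G=\cP$
\end{algorithmic}
\end{algorithm}

\section{Statistical Learning Theory}

\subsection{Consistency of the Tournament Estimator}
We work under two assumptions.

\begin{assumption}\label{asm:smooth}
There are constants $\beta\ge1$ and $L>0$ such that $\|\theta_i-\theta_j\|_{C^\beta}\le L$ for all $i,j$.
\end{assumption}

\begin{assumption}\label{asm:group}
The partition $G$ has at most $B$ groups. Items in different groups satisfy $\|\theta_i-\theta_j\|\ge\Delta$, and items in the same group satisfy $\|\theta_i-\theta_j\|_\infty\le\omega$.
\end{assumption}

Assumption~\ref{asm:smooth} includes the usual bound on the ratios of scores. Trajectories of different groups may cross. We measure the information carried by a cut with $w$ edges by
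\[
\cI_B(w)=\min\Big\{\frac{w\Delta^2}{B^6},\ \frac{w(w\vee\Lambda)\Delta^{4+1/\beta}}{B^{12}}\Big\}.
\]
The main theorem asks this information to exceed the entropy of the cuts at every scale.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{asm:smooth} and \ref{asm:group} hold, and let $\Lambda(G)\ge\Lambda$. There are constants $c,C$ such that, if $\omega\le c\Delta/B$ and
\begin{equation}\label{eq:main}
\cI_B(w)\ge C\log N(w)\quad\text{for all }w\ge\lambda,
\end{equation}
then $\PP(\hat G\ne G)\le\exp\{-c\,\cI_B(\lambda)\}$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{asm:smooth} and \ref{asm:group} hold, with $\Lambda(G)\ge\Lambda$ and $\omega\le c\Delta/B$. Then $\PP(\hat G\neq G)\le1/n$ whenever
\[
\Delta^2\ge C\psi_B,\qquad\text{where}\quad
\psi_B=\frac{B^6\log n}{\lambda}+\Big(\frac{B^{12}\log n}{\lambda\Lambda}\Big)^{\frac{2\beta}{4\beta+1}}.
\]
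\end{corollary}

\begin{remark}
Take the setting of \citet{LST}, with the complete design, $\beta=3$ and groups of comparable sizes. For fixed $B$, Corollary~\ref{cor:rate} replaces \eqref{eq:old} by
\begin{equation}\label{eq:complete}
M\ge1,\qquad \Delta^2\gtrsim\frac{\log n}{nM}+\Big(\frac{\log n}{n^3M^2}\Big)^{6/13}.
\end{equation}
The first term dominates for $M\le n^5$, so in this range time variation costs only a constant factor. The variation within groups may be a constant fraction of $\Delta$. The proof also allows the candidates to be restricted to any family containing $G$. If the groups are known to be intervals, at most $n^{B-1}$ candidates remain, and \eqref{eq:complete} is attained with polynomially many tests.
\end{remark}

\begin{remark}
No spectral gap is needed. A path with $M$ comparisons between neighbours has $\lambda=M$, so $M\asymp\log n$ suffices for constant $B$ and $\Delta$. The effective resistance between its ends is then of order $n/\log n$.
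\end{remark}

\subsection{Minimax Lower Bound for Group Recognition}
Let $\Lambda$ be the size of any cut $\partial S$ with $\emptyset\ne S\subsetneq[n]$. These are exactly the possible finite values of $\Lambda(G)$. Let $\Theta$ be the set of $(\theta,G)$ that satisfy Assumptions \ref{asm:smooth} and \ref{asm:group} with $B=2$, $\omega=0$ and $\Lambda(G)\ge\Lambda/8$. Define the minimax risk $\cR=\inf_{\bar G}\sup_{\Theta}\PP(\bar G\ne G)$, where the infimum is over all estimators.

\begin{theorem}\label{thm:lower}
There are constants $c,C$ such that the following hold for every connected design and every $\Delta\le c$.

\noindent 1. $\cR\ge\frac14\exp\{-C\cI_1(\lambda)\}$. In particular, $\cR>1/n$ if $n\ge16$ and $\Delta^2\le c\psi_1$.

\noindent 2. If $\cI_1(w)\le c\log N(w)$ for some $w\ge\lambda$, then $\cR\ge1/5$.
\end{theorem}

Replacing $\Lambda$ by $\Lambda/8$ changes $\cI_B$ by a factor of at most $8$. Hence the two theorems match for bounded $B$. Along any sequence of designs, group consistency requires $\cI_1(\lambda)\to\infty$ and \eqref{eq:main} with a small constant, and it follows from the same conditions with a large constant. At error level $1/n$, the optimal squared separation has order $\psi_1$ on every graph for which $\psi_1$ is small enough. In the complete design $N(\lambda)\ge n$, so the same order is needed even for a constant error probability.

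\begin{remark}
The exponent $2\beta/(4\beta+1)$ and the random-bump prior in the proof come from nonparametric testing \citep{Ingster}. The special case \eqref{eq:complete} agrees with the Gaussian mixture threshold of \citet{Ndaoud} if the noise variance is set to $1/(nM)$ and the dimension to $\Delta^{-1/\beta}$. On a general graph, a whole set of items can be as easy to misplace as a single item. The main additional steps are two combinatorial statements about cuts, Lemmas \ref{lem:count} and \ref{lem:pack}.
\end{remark}

\subsection{Consistency in Polynomial Time}
Running times count arithmetic operations and are polynomial in $n$ and $|E|$.

\begin{theorem}\label{thm:poly}
Let Assumptions \ref{asm:smooth} and \ref{asm:group} hold.

\noindent 1. On any connected design, suppose that $\omega\le c\Delta/(B^3\log^{9/2}n)$ and
\[
\Delta^2\ge C\Big\{\Big(\frac{B^4\log n}{\lambda^2}\Big)^{\frac{2\beta}{4\beta+1}}+\frac{B^{12}\log^{18}n}{\lambda}\Big\}.
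\]
Then Algorithm~\ref{alg} runs in polynomial time and $\PP(\tilde G\ne G)\le n^{-4}$.

\noindent 2. Suppose that the design itself, weighted by its degrees, is a $\gamma$-piece, that $\omega\le\Delta/4$, and that
\[
\Delta^2\ge C\Big\{\Big(\frac{\log n}{\gamma^2\lambda^2}\Big)^{\frac{2\beta}{4\beta+1}}+\frac{\log^{6}n}{\gamma^6\lambda}\Big\}.
\]
Then linking all items $i,j$ with $T_{ij}\le\Delta^2/4$ recovers $G$ with probability at least $1-n^{-4}$, whatever the number of groups.
\end{theorem}

For fixed $B$ and $\lambda\ge(\log n)^{18(4\beta+1)}$, the first part matches Theorem~\ref{thm:lower} with $\Lambda=\lambda$. The complete design satisfies the second part with $\gamma=1$. For $\beta=3$, this improves the exponent $4/5$ in \eqref{eq:old} to $12/13$ and removes the dependence on $B$.

Theorem~\ref{thm:poly} does not benefit from a large $\Lambda$. The next result indicates that this cannot be avoided in general. It adapts the low-degree calculation for sparse principal components \citep{DKWB}.

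\begin{proposition}\label{prop:low}
Consider the complete design, and let $\PP_0$ be the law under equal scores. Let $d\ge1$ satisfy $d\lambda^2\Delta^{4+1/\beta}\le c$. There is a mixture $\PP_1$ of models satisfying Assumptions \ref{asm:smooth} and \ref{asm:group}, with $\omega=0$ and group sizes $\lfloor\sqrt n\rfloor$ and $n-\lfloor\sqrt n\rfloor$, such that
\[
(\E_1\Psi-\E_0\Psi)^2\le Cd\lambda^2\Delta^{4+1/\beta}\,\Var_0(\Psi)
\]
whenever $\Psi$ is a sum of square-integrable functions of at most $d$ observations each.
\end{proposition}

These models have $\Lambda(G)\asymp\sqrt n\,\lambda$. For $M=1$, the tournament succeeds at $\Delta^2\asymp\log n/n$. Statistics of polylogarithmic degree need $\Delta^2$ of order $n^{-4\beta/(4\beta+1)}$, up to logarithms, even to separate $\PP_1$ from $\PP_0$ by one standard deviation. This is evidence of a computational gap, and not a lower bound for all efficient algorithms.

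\section{Conclusion}
For a bounded number of groups, we have characterized exact group recognition in the dynamic BT model, up to constants, on every comparison graph. The answer depends on the graph only through the sizes and the numbers of its cuts. For unrestricted group sizes, the optimal rate is attained in polynomial time once the minimum cut is polylogarithmic.

Some questions remain. We do not claim that the powers of $B$, or the powers of $\log n$ in the second terms of Theorem~\ref{thm:poly}, are optimal. Both procedures use bounds on the separation and the smoothness, and adaptive versions would be useful. It would also be natural to combine them with the detection of group changes in \citet{LST}.

{\small
\begin{thebibliography}{99}
\bibitem[Alev et~al.(2018)]{AALG} Alev, V. L., Anari, N., Lau, L. C. and Oveis Gharan, S. (2018). Graph clustering using effective resistance. In \emph{Innovations in Theoretical Computer Science}.
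\bibitem[Birg\'e(1983)]{Birge} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\bibitem[Bong et~al.(2020)]{Bong} Bong, H., Li, W., Shrotriya, S. and Rinaldo, A. (2020). Nonparametric estimation in the dynamic Bradley-Terry model. In \emph{AISTATS}.
\bibitem[Bradley and Terry(1952)]{BT} Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs: I. \emph{Biometrika} 39, 324--345.
\bibitem[Chen et~al.(2016)]{CSG} Chen, Y., Suh, C. and Goldsmith, A. J. (2016). Information recovery from pairwise measurements. \emph{IEEE Trans. Inform. Theory} 62. arXiv:1504.01369.
\bibitem[Chung(1997)]{Chung} Chung, F. R. K. (1997). \emph{Spectral Graph Theory}. American Mathematical Society.
\bibitem[Ding et~al.(2024)]{DKWB} Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024). Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.} 24.
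\bibitem[Even et~al.(2024)]{EGV} Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.
\bibitem[Giraud and Verzelen(2019)]{GV} Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Math. Stat. Learn.} 1, 317--374.
\bibitem[Han et~al.(2026)]{HLX} Han, R., Luo, Y. and Xu, Y. (2026). Bradley-Terry model under general comparison graphs. arXiv:2610.06237.
\bibitem[Hoeffding(1963)]{Hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\bibitem[Ingster and Suslina(2003)]{Ingster} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\bibitem[Kannan et~al.(2004)]{KVV} Kannan, R., Vempala, S. and Vetta, A. (2004). On clusterings: good, bad and spectral. \emph{J. ACM} 51, 497--515.
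\bibitem[Karger and Stein(1996)]{KS} Karger, D. R. and Stein, C. (1996). A new approach to the minimum cut problem. \emph{J. ACM} 43, 601--640.
\bibitem[Karl\'e and Tyagi(2023)]{Karle} Karl\'e, E. and Tyagi, H. (2023). Dynamic ranking with the BTL model: a nearest neighbor based rank centrality method. \emph{J. Mach. Learn. Res.} 24(269), 1--57.
\bibitem[Le~Cam(1973)]{LeCam} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
\bibitem[Lu et~al.(2025)]{LST} Lu, N., Shi, J. and Tian, X.-Y. (2025). Preference-based dynamic ranking structure recognition. arXiv:2509.24493.
\bibitem[Lyons and Peres(2016)]{LP} Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.
\bibitem[Masarotto and Varin(2012)]{MV} Masarotto, G. and Varin, C. (2012). The ranking lasso and its application to sport tournaments. \emph{Ann. Appl. Stat.} 6, 1949--1970.
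\bibitem[Nagamochi and Ibaraki(1992)]{NI} Nagamochi, H. and Ibaraki, T. (1992). A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. \emph{Algorithmica} 7, 583--596.
\bibitem[Ndaoud(2022)]{Ndaoud} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50, 2096--2126.
\bibitem[Santi and Friel(2025)]{SF} Santi, L. and Friel, N. (2025). The Bradley-Terry stochastic block model. arXiv:2511.03467.
\bibitem[Tian and Shi(2023)]{TS} Tian, X.-Y. and Shi, J. (2023). Grouped rank centrality: ranking and grouping from pairwise comparisons simultaneously. \emph{Stat} 12.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Yang and Ma(2026)]{YM} Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
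\end{thebibliography}
}

\newpage
\appendix
\section{Notations}
\begin{center}\small
\begin{tabular}{ll}
\hline
\textbf{Symbol}&\textbf{Description}\\\hline
$\Delta$, $\omega$& Separation between groups and variation within groups\\
$\lambda$, $\Lambda(G)$& Minimum cut, and smallest cut that leaves the groups intact\\
$N(w)$, $\cI_B(w)$& Number of sets with at most $w$ boundary edges, and information of a cut\\
$V$, $\Pi$, $\Phi_t$& Piecewise polynomials on $p$ intervals, their projection and their kernel\\
$\ell$& Linearly continued logit function\\
$D(\cP,\cQ)$& Smallest bundle size in the witness chain\\
$\gamma$, $R_H$& Spectral gap bound and effective resistance of a piece\\\hline
\end{tabular}
\end{center}

\section{Technical proofs}
We use the following facts about $V$, which follow from the Legendre basis and Taylor's formula. The dimension of $V$ is $\lceil\beta\rceil p$. The function $\Phi_t$ vanishes outside the interval $I(t)$ that contains $t$, and $\int g(t)\Phi_t\,dt=\Pi g$. For $v\in V$,
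\begin{equation}\label{eq:V}
\begin{gathered}
\|\Phi_t\|_\infty\le Cp,\qquad \|v\|_\infty\le C\sqrt p\,\|v\|,\\
\|\Pi g\|_\infty\le C\|g\|_\infty,\qquad \|g-\Pi g\|_\infty\le Cp^{-\beta}\|g\|_{C^\beta}.
\end{gathered}
\end{equation}
Lemmas are stated where they are first needed and proved in Sections~\ref{sec:lem1}--\ref{sec:lem3}.

\subsection{Proof of Theorem~\ref{thm:upper}}
Given $x\ge1$ and $\eta>0$, we call a random element $X$ of $V$ a \emph{$\nu$-estimate} of a function $a$ if $\|\E X-a\|\le\eta$ and
\[
\E\exp\langle v,X-\E X\rangle\le\exp(C_0\nu\|v\|^2)\quad\text{for all }v\in V\text{ with }\nu\|v\|^2\le p+x.
\]
Here $C_0$ is a fixed, sufficiently large constant.

\begin{lemma}\label{lem:inner}
Let $X_1,X_2$ be independent, and let $X_j$ be a $\nu_j$-estimate of $a_j$. Suppose that $\nu_2\le\nu_1$, $\nu_1x\le\eta^2$ and $\nu_1\nu_2px\le\eta^4$. Then, with probability at least $1-7e^{-x}$,
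\[
|\langle X_1,X_2\rangle-\langle a_1,a_2\rangle|\le C\eta(\eta+\|a_1\|+\|a_2\|).
\]
\end{lemma}

\begin{lemma}\label{lem:bundle}
Let $F$ be a fixed set of $k\ge1$ oriented edges. Suppose that $\|g\|_{C^\beta}\le L$ and $\|\nabla_e\theta-g\|_\infty\le2\omega$ for all $e\in F$. Then $\|\E\hat g_F-g\|\le C(p^{-\beta}+\omega+p/k)$, and
\[
\E\exp\langle v,\hat g_F-\E\hat g_F\rangle\le\exp(C\|v\|^2/k)\quad\text{for all }v\in V\text{ with }\|v\|\le k/\sqrt p.
\]
\end{lemma}

\begin{lemma}\label{lem:count}
For a candidate $\cP\ne G$, let $w(\cP)=B^3D(\cP,G)$. Then $w(\cP)\ge\lambda$. For every $w$, at most $N(w)^{B^2}$ candidates $\cP\neq G$ satisfy $w(\cP)\le w$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a candidate $\cP\ne G$. Write $D=D(\cP,G)$, $w=w(\cP)$ and $D'=D\vee(\Lambda/B^4)$. Set
\[
\eta=c_0\Delta,\qquad x=c_1B^2\cI_B(w),\qquad \nu_1=\frac{3B}{D}=\frac{3B^4}{w},\qquad \nu_2=\frac{3B}{D'}\le\frac{3B^5}{w\vee\Lambda}.
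\]
We choose first $c_0$ small, then $C_1$ large, then $c_1$ small, and finally the constants of the theorem. Since $w\ge\lambda$ and $N(w)\ge4$, condition \eqref{eq:main} makes $w\Delta^2/B^6$ as large as we wish and ensures $x\ge4B^2\log N(w)$. In particular $D\ge2$. Each half-bundle thus has at least $D/3$ edges in the witness chain and at least $D'/3$ in the reference chain. Using $p\le2C_1B\Delta^{-1/\beta}\le2C_1B/\Delta$, we obtain
\begin{gather}
\nu_1x\le3c_1\Delta^2\le\eta^2,\qquad \nu_1\nu_2px\le18c_1C_1\Delta^4\le\eta^4,\label{eq:c1}\\
\frac{3p(p+x)}{BD}\le\frac{12C_1^2B^4}{w\Delta^2}+6c_1C_1\le1,\label{eq:c2}\\
CB\Big(p^{-\beta}+\omega+\frac{3p}{D}\Big)\le C\Big(\frac{\Delta}{C_1}+B\omega+\frac{6C_1B^5}{w\Delta}\Big)\le\eta.\label{eq:c3}
\end{gather}

Choose one representative item in each true group. Every cell lies in a true group. To an oriented bundle, attach the difference $g$ between the log-scores of the representatives of its two ends. This function satisfies the hypotheses of Lemma~\ref{lem:bundle} on both halves of the bundle. Let $a$ and $b$ be the sums of these functions over the witness and reference chains.

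Each chain consists of at most $B$ distinct bundles, whose data are independent. By \eqref{eq:c2}, the inequality $\nu_1\|v\|^2\le p+x$ implies $\|v\|\le D/(3\sqrt p)$. The same holds with $(\nu_2,D')$ in place of $(\nu_1,D)$. Lemma~\ref{lem:bundle} and \eqref{eq:c3} now show that $\hat a_1$ is a $\nu_1$-estimate of $a$, and that $\hat b_1$ and $\hat b_2$ are $\nu_2$-estimates of $b$. Moreover, $\hat b_2$ is independent of $(\hat a_1,\hat b_1)$.

If $G$ is the joining candidate, the witness sum telescopes to $a=0$. If $G$ is the splitting candidate, both sums telescope to the difference between the representatives of $Q$ and $Q'$. Then $a=b$ and $\|b\|\ge\Delta$. In either case $\|a\|\le\|b\|$. By \eqref{eq:c1}, we may apply Lemma~\ref{lem:inner} to $(\hat a_1,\hat b_2)$ and to $(\hat b_1,\hat b_2)$. With probability at least $1-14e^{-x}$,
\[
\big|T(\cP,G)-(2\langle a,b\rangle-\|b\|^2)\big|\le C\eta(\eta+\|b\|)\le\tfrac12\|b\|^2+\tfrac18\Delta^2,
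\]
where the last step determines $c_0$. On this event, $T(\cP,G)\le\Delta^2/8$ if $G$ is joining, and $T(\cP,G)\ge3\Delta^2/8$ if $G$ is splitting. So $G$ wins the test \eqref{eq:duel}.

Finally, list the candidates other than $G$ in nondecreasing order of $w(\cP)$, with values $w_j$ and $x_j$. Lemma~\ref{lem:count} gives $j\le N(w_j)^{B^2}$, so $e^{-x_j/2}\le j^{-2}$. Also $x_j/2\ge2c_1\cI_B(\lambda)$, because $\cI_B$ is increasing and $B\ge2$. Since $c_1\cI_B(\lambda)\ge4\log4$,
\[
\PP(\hat G\ne G)\le14\sum_je^{-x_j}\le28e^{-2c_1\cI_B(\lambda)}\le e^{-c_1\cI_B(\lambda)}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rate}}
\begin{proof}
For every integer $\alpha\ge1$, a connected multigraph on $n$ vertices has at most $n^{2\alpha}$ cuts of size at most $\alpha\lambda$ \citep{KS}. For $w\ge\lambda$, take $\alpha=\lceil w/\lambda\rceil$. Then $N(w)\le2n^{2\alpha}+2\le n^{6w/\lambda}$. Since $\cI_B(w)\ge(w/\lambda)\cI_B(\lambda)$, condition \eqref{eq:main} follows from $\cI_B(\lambda)\ge C\log n$. This holds when $\Delta^2$ is a large multiple of $\psi_B$, and it also makes the error bound at most $1/n$.
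\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
For $S\subseteq[n]$, consider the log-scores $\theta_i=f\one\{i\in S\}$. Their partition is $\{S,S^c\}$, with an empty block omitted. We use two priors on $f$. The \emph{constant prior} takes $f\equiv\Delta$. For the \emph{bump prior}, fix a smooth $\varphi$ supported in $(0,1)$ with $\|\varphi\|=1$, and take
\[
f(t)=\Delta\sum_{j=1}^J\epsilon_j\varphi(Jt-j+1),\qquad J=\lfloor c_2\Delta^{-1/\beta}\rfloor,
\]
where the $\epsilon_j$ are independent uniform signs. Here $\|f\|_{C^\beta}\le C\Delta J^\beta$. For small $c_2$ and $\Delta\le c$, we have $J\asymp\Delta^{-1/\beta}$, and both priors give $\|f\|=\Delta$ and $\|f\|_{C^\beta}\le L$. Let $\PP_S$ be the resulting marginal law of the data. For two sets, put
\[
m_1(S,S')=\#\{e:\nabla_e\one_S\ne\nabla_e\one_{S'}\},\qquad m_2(S,S')=|\partial S\cup\partial S'|.
\]

\begin{lemma}\label{lem:kl}
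The divergence $\KL(\PP_S\|\PP_{S'})$ is at most $Cm_1\Delta^2$ under the constant prior, and at most $Cm_1m_2\Delta^{4+1/\beta}$ under the bump prior.
\end{lemma}

\begin{lemma}\label{lem:pack}
Let $\Lambda$ be the size of a cut and let $w\ge\lambda$. There are a set $S_0$ and at least $\sqrt{N(w)/2}$ distinct sets $S'$ such that $|\partial S'|\ge\Lambda/8$, $m_1(S',S_0)\le17w$ and $m_2(S',S_0)\le17(w\vee\Lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two standard bounds \citep[Chapter~2]{Tsy}. Any test between laws $P$ and $P'$ has maximal error at least $\frac14e^{-\KL(P\|P')}$. Any test among laws $P_1,\ldots,P_k$ has maximal error at least $1-\{\max_i\KL(P_i\|P')+\log2\}/\log k$, for every law $P'$.

Take sets $S$ and $A$ with $|\partial S|=\Lambda$ and $|\partial A|=\lambda$. After replacing $A$ by its complement if necessary, at least $(\Lambda-\lambda)/2$ edges of $\partial S$ have both ends outside $A$. These edges belong to the boundaries of both $S_0=S\setminus A$ and $S_1=S\cup A$. Hence each of these sets either gives the one-block partition or has boundary size at least $\lambda\vee\{(\Lambda-\lambda)/2\}\ge\Lambda/3$. Both hypotheses therefore lie in $\Theta$. The two partitions differ, because $S_1\setminus S_0=A$ is neither empty nor $[n]$. We have $\one_{S_1}-\one_{S_0}=\one_A$, and both boundaries lie in $\partial S\cup\partial A$. So $m_1=\lambda$ and $m_2\le2\Lambda$. The better of the two priors gives divergence at most $C\cI_1(\lambda)$, which proves the first bound. If $\Delta^2\le c\psi_1$ with $c$ small, then $C\cI_1(\lambda)\le\frac14\log n$. In that case $\cR\ge\frac14n^{-1/4}>1/n$ for $n\ge16$.

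For the second part, suppose first that $N(w)<256$. Then $\cI_1(\lambda)\le\cI_1(w)\le c\log256$, and the first part gives $\cR\ge1/5$ for small $c$. Otherwise, Lemma~\ref{lem:pack} provides at least $\frac12\sqrt{N(w)/2}\ge N(w)^{1/4}\ge4$ distinct partitions allowed in $\Theta$. Under the better prior, the divergence of each from $\PP_{S_0}$ is at most $C\cI_1(w)$. Thus $\cR\ge1/2-4C\cI_1(w)/\log N(w)\ge1/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poly}}
\begin{lemma}\label{lem:test}
Let Assumptions \ref{asm:smooth} and \ref{asm:group} hold with $\omega\le\Delta/4$. Let $H$ be a nonrandom $\gamma$-piece, each of whose vertices lies in a group, and put $\tau=\gamma^{-1}\log n$. Suppose that items within one vertex satisfy $\|\theta_i-\theta_j\|_\infty\le\omega_0\le c\Delta\tau^{-3/2}$. For vertices $u\ne v$, the resistance $R=R_H(u,v)$ is at most $2/(\gamma\lambda)$. If
\[
\Delta^2\ge C\{(R^2\log n)^{2\beta/(4\beta+1)}+\tau^6/\lambda\},
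\]
then, with probability at least $1-n^{-7}$, the inequality $T_{uv}\le\Delta^2/4$ holds exactly when $u$ and $v$ lie in the same group.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The second part follows from Lemma~\ref{lem:test} with $\omega_0=0$ and a union bound.

For the first part, consider a round in which $\cP$ refines $G$ and has $k\ge2$ blocks. Every cut of the contracted graph has at least $\lambda$ edges. Each maximal forest takes an edge from every cut that is not yet exhausted. So every cut of $H_0$ has at least $\lambda$ edges, while $H_0$ has at most $\lambda k$ edges. In particular, $d_u\ge\lambda$ and $\sum_ud_u\le2\lambda k$, and the final parts are $\gamma$-pieces.

We claim that if $\cP\ne G$, then two vertices of the same group lie in one piece $H$ and satisfy $R_H(u,v)\le4B^2/\lambda$. Charge each Cheeger cut to its lighter side. A vertex lies on the lighter side at most $\log_2(2k)$ times. Hence the number of edges between pieces is at most
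\[
\sqrt{2\gamma}\cdot2\lambda k\log_2(2k)\le\frac{\lambda k}{4B}.
\]
Foster's theorem states that the effective resistances across the edges of a connected multigraph sum to the number of vertices minus one \citep{LP}. So fewer than $\lambda k/(4B)$ edges inside pieces have resistance above $4B/\lambda$ in their piece. Delete both kinds of edges from $H_0$. If $r\ge2$ components remain, at least $r\lambda/2$ edges were deleted. Then $r<k/B$, and some component has more than $B$ vertices. If only one component remains, it contains all blocks of $\cP$. In either case, some component contains two vertices of the same group. A closest such pair is joined by at most $B$ remaining edges, since any $B+1$ vertices include two of the same group. This path lies in one piece, and the triangle inequality for effective resistance proves the claim.

Now run the algorithm with every test replaced by the correct answer. With a fixed rule for breaking ties, this run is nonrandom. Its partitions refine $G$, and by the claim it ends with $G$ after at most $n$ rounds. It makes at most $n^3$ tests. Lemma~\ref{lem:test} applies to each of them with $\omega_0=\omega$, $\tau\le CB^2\log^3n$ and $R\le4B^2/\lambda$. With probability at least $1-n^{-4}$, the actual statistics answer all these tests correctly. By induction over the rounds, the actual run then coincides with the nonrandom one. This argument does not require independence between rounds. Any run has at most $n$ rounds, and $p\le C\sqrt\lambda$, so the running time is polynomial.
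\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}
\begin{proof}
Let $S$ be a uniform subset of size $k=\lfloor\sqrt n\rfloor$, and draw $f$ independently from the bump prior. Put $s_e=2y_e-1$ and $a=\tanh(f/2)$. The likelihood ratio of $\PP_1$ to $\PP_0$ is $\sum_{F\subseteq E}U_F$, where
\[
U_F=\E_{S,f}\prod_{e\in F}s_e\,a(t_e)\,\nabla_e\one_S.
\]
Under $\PP_0$, the $s_e$ are independent uniform signs, independent of the times. So the $U_F$ are orthogonal, and those with $|F|>d$ are orthogonal to $\Psi$. By the Cauchy--Schwarz inequality, it suffices to bound $\sum_{1\le|F|\le d}\E_0U_F^2$.

Let $(S',a')$ be an independent copy of $(S,a)$, and let $r_e=(\nabla_e\one_S)(\nabla_e\one_{S'})\langle a,a'\rangle$. Then $\E_0U_F^2=\E\prod_{e\in F}r_e$. We have $\langle a,a'\rangle=\|a\|^2J^{-1}\sum_j\epsilon_j\epsilon_j'$, where $\|a\|^2\le\Delta^2/4$ is nonrandom. The odd moments of this variable vanish, and its $q$-th moment is at most $(\Delta^2/4)^q(q/J)^{q/2}$ for even $q$. Every monomial in the $r_e$ has nonnegative mean, since that mean is a square times such a moment. Therefore
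\[
\sum_{1\le|F|\le d}\E_0U_F^2\le\sum_{q=1}^d\frac1{q!}\E\Big(\sum_er_e\Big)^q,\qquad
\sum_er_e=nM\Big(Y-\frac{k^2}{n}\Big)\langle a,a'\rangle,
\]
where $Y=|S\cap S'|$. Comparison with sampling with replacement \citep[Theorem~4]{Hoeffding} gives $\E e^Y\le\{1+(e-1)k/n\}^k\le e^{e-1}$. Hence $\E|Y-k^2/n|^q\le q!\,\E e^{Y+1}\le e^eq!$. Since $nM\le2\lambda$, the sum is at most
\[
e^e\sum_{q\ge2,\ q\text{ even}}\Big(\frac{d\lambda^2\Delta^4}{4J}\Big)^{q/2}\le Cd\lambda^2\Delta^{4+1/\beta}.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:inner}, \ref{lem:bundle} and \ref{lem:count}}\label{sec:lem1}
\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Write $\xi_j=X_j-\E X_j$. Let $v\in V$ be a unit vector and $0<s\le p+x$. The exponential Markov inequality at $\sqrt{s/\nu_j}\,v$ gives
\[
\PP\big(\langle v,\xi_j\rangle>A\sqrt{\nu_js}\big)\le e^{-(A-C_0)s}.
\]
Take $s=p+x$ and a large constant $A$. A union bound over a $1/2$-net of the unit sphere, with at most $5^{\dim V}$ points, gives $\|\xi_2\|\le C\sqrt{\nu_2(p+x)}$ with probability at least $1-e^{-x}$. Next take $s=x$. Each of the inequalities
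\[
|\langle\xi_1,\E X_2\rangle|\le C\eta\|\E X_2\|,\qquad|\langle\E X_1,\xi_2\rangle|\le C\eta\|\E X_1\|,\qquad|\langle\xi_1,\xi_2\rangle|\le C\sqrt{\nu_1x}\,\|\xi_2\|
\]
fails with probability at most $2e^{-x}$; for the third we condition on $\xi_2$. The hypotheses give $\nu_1\nu_2x(p+x)\le2\eta^4$. Expanding $\langle X_1,X_2\rangle$ and using $\|\E X_j-a_j\|\le\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bundle}]
Let $q=\sigma\circ g$, so that $\ell\circ q=g$ and $\|q\|_{C^\beta}\le C$. We have $\E\hat q_F=\Pi\{k^{-1}\sum_{e\in F}\sigma\circ\nabla_e\theta\}$. By \eqref{eq:V},
\[
\|\E\hat q_F-q\|_\infty\le C(p^{-\beta}+\omega),\qquad \sup_t\Var\{\hat q_F(t)\}\le Cp/k.
\]
Since $\ell'$ is Lipschitz, $|\E\ell(\hat q_F(t))-\ell(\E\hat q_F(t))|\le Cp/k$. Since $\ell$ is Lipschitz, it follows that $\|\E(\ell\circ\hat q_F)-g\|_\infty\le C(p^{-\beta}+\omega+p/k)$. Applying $\Pi$ and \eqref{eq:V} proves the bias bound.

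For $v\in V$, we have $\langle v,\hat g_F\rangle=\langle v,\ell\circ\hat q_F\rangle$. Removing the term $k^{-1}y_e\Phi_{t_e}$ from $\hat q_F$ leaves a quantity that does not depend on observation $e$. The change is at most $h(t_e)$, where $h(t)=Ck^{-1}\sqrt p\,\|v\one_{I(t)}\|$. Thus the Doob martingale difference of $\langle v,\hat g_F\rangle$ at observation $e$ is bounded in absolute value by $h(t_e)+\E h(t_e)$. Now $\E h(t_e)^2\le C\|v\|^2/k^2$, and $h\le C$ when $\|v\|\le k/\sqrt p$. Each difference therefore has conditional exponential moment at most $\exp(C\|v\|^2/k^2)$. Multiplying these $k$ bounds gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $D=D(\cP,G)$, and join two cells when their bundle has more than $D$ edges. By the maximality of $D$, no component of this graph contains two conflicting cells. Conflicting cells exist because $\cP\ne G$, so there are at least two components. Each component has at most one cell in each true group, and hence at most $B$ cells. The union $S$ of its cells therefore satisfies
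\[
\lambda\le|\partial S|\le B\cdot B^2\cdot D=w(\cP).
\]
Moreover, a cell of this component that lies in the group $G_k$ equals $S\cap G_k$. Number the blocks of $\cP$ as $P_1,\ldots,P_B$, allowing empty blocks. If $w(\cP)\le w$, then each $P_j\cap G_k$ equals $S_{jk}\cap G_k$ for a set with $|\partial S_{jk}|\le w$, where $S_{jk}=\emptyset$ for an empty intersection. These at most $B^2$ sets determine $\cP$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:kl} and \ref{lem:pack}}
\begin{proof}[Proof of Lemma~\ref{lem:kl}]
The divergence between two random signs with means in $[-1/2,1/2]$ is at most a constant times the squared difference of the means. This proves the first bound.

For the bump prior, condition on all comparison times, whose law does not depend on $S$. Outcomes in different intervals are then independent. Fix the $j$-th interval. For its edges, put
\[
s_e=2y_e-1,\qquad u_e=\tfrac12\Delta\varphi(Jt_e-j+1)\nabla_e\one_S,
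\]
and define $u_e'$ in the same way from $S'$. Under $\PP_S$ and given $\epsilon_j$, the sign $s_e$ has probability mass function $e^{\epsilon_ju_es}/(2\cosh u_e)$. Order the edges so that those with $\nabla_e\one_S=\nabla_e\one_{S'}$ come first. Their joint law is the same under both hypotheses, so they contribute nothing to the chain rule for the divergence.

By Bayes' formula, the conditional mean of a later sign $s_e$ given the earlier ones is $\tanh(u_e)\tanh(U_e)$ under $\PP_S$ and $\tanh(u_e')\tanh(U_e')$ under $\PP_{S'}$. Here $U_e=\sum_{e'<e}u_{e'}s_{e'}$ and $U_e'=\sum_{e'<e}u_{e'}'s_{e'}$. The contribution of $e$ is thus at most
\[
C\Delta^2\,\E_S\big\{\min(1,U_e^2)+\min(1,U_e'^2)\big\}.
\]
Let $k_e$ be the number of other edges of $\partial S\cup\partial S'$ whose times lie in the same interval as $t_e$. Each of $U_e$ and $U_e'$ has at most $k_e$ nonzero coefficients, all bounded by $C\Delta$. Given $\epsilon_j$, the signs are independent with means bounded by $C\Delta$. So both second moments are at most $C(k_e\Delta^2+k_e^2\Delta^4)$. Since $\min(1,z+z^2)\le2z$ for $z\ge0$, the contribution of $e$ is at most $Ck_e\Delta^4$. Finally, average over the times, use $\E k_e\le m_2/J$, and sum over the $m_1$ edges on which the hypotheses differ.
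\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Fix $S$ with $|\partial S|=\Lambda$, and let $\mathcal A=\{A:|\partial A|\le w\}$.

Suppose first that $w>\Lambda/16$, and take $S_0=\emptyset$. Since $\partial(A\triangle S)=\partial A\triangle\partial S$, for each $A\in\mathcal A$ one of $A$ and $A\triangle S$ has boundary size in $[\Lambda/2,17w]$. This produces at least $N(w)/2$ distinct sets with the required properties.

Now suppose that $w\le\Lambda/16$. Let $\mu$ be the probability measure on items in which each edge of $\partial S$ gives mass $1/(2\Lambda)$ to each of its ends. Call a set \emph{balanced} if its measure lies in $[1/4,3/4]$. The set $S$ is balanced, since $\mu(S)=1/2$. Choose a balanced set $Q$ with the smallest boundary. Passing to the complement if necessary, we have $\mu(Q)\le1/2$ and $|\partial Q|\le\Lambda$.

At least $N(w)/2$ sets $A\in\mathcal A$ satisfy $\mu(A)\le1/2$. For such a set, let $m$ be the number of edges between $A\cap Q$ and $A\setminus Q$. We claim that $m\le w$. If $A$ is balanced, then $m\le|\partial Q|\le|\partial A|\le w$. Otherwise $\mu(A)<1/4$, so $A\cup Q$ is balanced and
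\[
|\partial Q|\le|\partial(A\cup Q)|\le|\partial Q|-m+w.
\]
This proves the claim. It follows that $A\cap Q$ and $A\setminus Q$ each have at most $2w$ boundary edges. These two sets determine $A$. Hence one side $W\in\{Q,Q^c\}$ has at least $\sqrt{N(w)/2}$ subsets $A'$ with $|\partial A'|\le2w$.

We take $S'=S_0\cup A'$, where $S_0\subseteq W^c$ is chosen as follows. If $|\partial Q|\ge\Lambda/4$, let $S_0=W^c$. Then $|\partial S'|\ge\Lambda/4-2w\ge\Lambda/8$. Otherwise, let $S_0=S\setminus W$. Since $\mu(W^c)\ge1/4$, the edges of $\partial S$ have at least $\Lambda/2$ ends in $W^c$. Fewer than $\Lambda/4$ of these ends belong to edges of $\partial Q$. So at least $\Lambda/8$ edges of $\partial S$ lie entirely in $W^c$, and they all belong to $\partial S'$.

In both cases, $|\partial S_0|\le2\Lambda$ and $\one_{S'}-\one_{S_0}=\one_{A'}$. Therefore $m_1\le2w$ and $m_2\le2\Lambda+2w$.
\end{proof}

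\subsection{Proof of Lemma~\ref{lem:test}}\label{sec:lem3}
As in the static analysis of \citet{HLX}, the nonlinear remainder is controlled through an $\ell_1$ bound on the voltages.

\begin{proof}
\emph{Step 1: Laplacian estimates.} Let $\cL_\varrho$ be the Laplacian of $H$ with edge weights $\varrho_e\in[\sigma'(L),1]$. In this step, $i$ ranges over the vertices of $H$. We show that if $\cL_\varrho h=\xi$ and $\sum_id_ih_i=0$, then
\begin{equation}\label{eq:green}
\max_i|h_i|\le C\tau\max_i\frac{|\xi_i|}{d_i},\qquad \sum_id_i|h_i|\le C\tau\sum_i|\xi_i|.
\end{equation}
Let $\mathbf D=\mathrm{diag}(d_i)$. The matrix $\mathbf P=\mathbf I-\frac12\mathbf D^{-1}\cL_\varrho$ is stochastic and reversible for the probability measure $\mu$ proportional to $d$. Its eigenvalues are nonnegative, and its spectral gap is at least $c\gamma$ by \eqref{eq:gap}. The vector $\zeta=\mathbf D^{-1}\xi$ has $\mu$-mean zero, and $h=\frac12\sum_{j\ge0}\mathbf P^j\zeta$. Every atom of $\mu$ is at least $1/(2n^2)$. Contractivity of $\mathbf P$ and comparison with the $L_2(\mu)$ norm give
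\[
\|\mathbf P^j\zeta\|_{L_q(\mu)}\le\min\{1,\sqrt2\,ne^{-c\gamma j}\}\,\|\zeta\|_{L_q(\mu)},\qquad q\in\{1,\infty\}.
\]
Summing over $j$ proves \eqref{eq:green}.

Now let $\cL h=\one_u-\one_v$. By \eqref{eq:gap}, $R=\sum_e(\nabla_eh)^2\ge\gamma\lambda(h_u-h_v)^2/2=\gamma\lambda R^2/2$. The maximum principle gives $h_v\le h_i\le h_u$ for all $i$. Together with \eqref{eq:green}, this yields
\begin{equation}\label{eq:flow}
\sum_ef_e^2=R\le\frac2{\gamma\lambda},\qquad\max_e|f_e|\le R,\qquad\sum_e|f_e|\le C\tau.
\end{equation}

\emph{Step 2: the pilot estimator.} For each vertex $u'$, let $\vartheta_{u'}$ be the log-score of one of its items. Put $g_e=\nabla_e\theta$, so that $\|g_e-\nabla_e\vartheta\|_\infty\le2\omega_0$. Differences of log-scores are $L$-Lipschitz. Hence, for $t$ in a pilot interval $I$,
\[
|\E W_e^I-\sigma(\nabla_e\vartheta(t))|\le C(p_0^{-1}+\omega_0).
\]
For fixed $I$, the $W_e^I$ are independent, lie in $[0,3p_0]$ and have second moments at most $3p_0$. Bernstein's inequality and $p_0\le2\lambda^{1/4}$ give
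\[
\PP\Big(\Big|\sum_e(W_e^I-\E W_e^I)\nabla_e\one_{u'}\Big|>\frac{d_{u'}}{p_0}\Big)\le2e^{-d_{u'}/(8p_0^3)}\le2e^{-\lambda^{1/4}/64}.
\]
The hypothesis on $\Delta$ implies $\lambda\ge C\log^6n$. So, with probability at least $1-n^{-10}$, none of these at most $np_0$ events occurs. In that case \eqref{eq:pilot} shows, for all $I$ and $t\in I$, that
\[
\xi_{u'}:=\sum_e\{\ell^{-1}(\nabla_e\tilde\vartheta^I)-\ell^{-1}(\nabla_e\vartheta(t))\}\nabla_e\one_{u'}
\quad\text{satisfies}\quad|\xi_{u'}|\le Cd_{u'}(\lambda^{-1/4}+\omega_0).
\]
Here we used $\ell^{-1}=\sigma$ on $[-L,L]$. By the mean value theorem, $\xi=\cL_\varrho(\tilde\vartheta^I-\vartheta(t))$ for some weights in $[\sigma'(L),1/4]$. We apply \eqref{eq:green} after centering. Since truncation does not increase the error,
\begin{equation}\label{eq:eps}
\varepsilon:=\max_e\|\tilde g_e-g_e\|_\infty\le C\tau(\lambda^{-1/4}+\omega_0).
\end{equation}

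\emph{Step 3: the test.} Let $x=10\log n$, $\eta=c_0\Delta$ and $a=\vartheta_u-\vartheta_v=\sum_ef_e\nabla_e\vartheta$. We choose $c_0$ small, then $C_1$ large, and then the constants of the lemma. For $j=1,2$, let
\[
Y_j=\sum_e(3\cdot\one\{\chi_e=j\}-1)f_eg_e.
\]
We have $\E\|Y_j\|^2\le2L^2R$, and changing $\chi_e$ changes $\|Y_j\|$ by at most $3L|f_e|$. By the bounded differences inequality, $\|Y_1\|\vee\|Y_2\|\le C\sqrt{Rx}$ with probability at least $1-2e^{-x}$.

Condition on the labels and on the observations with label $0$, and suppose that this bound and \eqref{eq:eps} hold. Then $X_1$ and $X_2$ are independent. We have $|Z_e|\le C$. For $\chi_e\ne0$, Taylor's formula gives $|\E(Z_e\mid t_e)-g_e(t_e)|\le C\varepsilon^2$. By \eqref{eq:V} and \eqref{eq:flow}, and since $Rx\le20\tau/\lambda$,
\begin{align*}
\|\E X_j-a\|&\le C\{p^{-\beta}+\sqrt{Rx}+\tau(\omega_0+\varepsilon^2)\}\\
&\le C\{\Delta/C_1+\tau^3\lambda^{-1/2}+\tau\omega_0+\tau^3\omega_0^2\}\le\eta.
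\end{align*}
Using $p\le2C_1\Delta^{-1/\beta}\le2C_1/\Delta$, the hypothesis on $\Delta$ also gives
\[
Rx\le\eta^2,\qquad R^2px\le\eta^4,\qquad Rp(p+x)\le1.
\]
Let $\phi\in V$ satisfy $R\|\phi\|^2\le p+x$. Then $\langle\phi,X_j\rangle$ is a sum of independent terms $3f_eZ_e\phi(t_e)$. Each is bounded by $CR\sqrt p\,\|\phi\|\le C$, and their second moments sum to at most $CR\|\phi\|^2$. Thus $X_j$ is an $R$-estimate of $a$. By Lemma~\ref{lem:inner}, with conditional probability at least $1-7e^{-x}$,
\[
\big|T_{uv}-\|a\|^2\big|\le C\eta(\eta+\|a\|)\le\tfrac12\|a\|^2+\tfrac18\Delta^2.
\]
If $u$ and $v$ lie in one group, then $\|a\|\le\Delta/4$ and $T_{uv}\le7\Delta^2/32$. Otherwise $\|a\|\ge\Delta$ and $T_{uv}\ge3\Delta^2/8$. The total failure probability is at most $10n^{-10}\le n^{-7}$.
\end{proof}

\section{Additional discussions}
\subsection{Comparison with the earlier group consistency theorem}\label{sec:compare}
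We verify \eqref{eq:old} and show that the conditions of \citet{LST} imply ours. We read their uniformly distributed comparison times as independent uniform times. We read their smoothness condition as bounding three derivatives of $n\pi_i^*$ uniformly in $i$ and $n$. Their scores sum to one and have bounded ratios, so $\pi_i^*\asymp1/n$ and Assumption~\ref{asm:smooth} holds for $1\le\beta\le3$. Their separation $\delta_1$ is measured between scores, and we may take $\Delta\asymp n\delta_1$.

Their bandwidth $h$ satisfies $Mh\to\infty$ and $nMh^5\to0$. This gives $n/M^4\to0$ and $h\ll(nM)^{-1/5}$. With $m\ge1$ grid points, their penalty parameter must be of larger order than $\tilde\delta\sqrt{m^2B^3/(nMh)}$ and of order at most $\delta_1\sqrt m/(B\sqrt{nMh})$. Here $\tilde\delta^2\ge\log(nM)/(n^3Mh)$. Such a parameter exists only if
\begin{equation}\label{eq:their}
\Delta^2\gg\frac{mB^5\log(nM)}{nMh}\gg\frac{B^5\log(nM)}{(nM)^{4/5}}.
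\end{equation}

Put $z=B^6/\lambda$, where $\lambda=(n-1)M$. Then \eqref{eq:their} gives $1\ge\Delta^2\gg z^{4/5}\log n$, so $z\le1$ eventually. With $\Lambda=\lambda$ and any $\beta\ge1$, we have $\psi_B\le2z^{4/5}\log n$. Hence the separation condition of Corollary~\ref{cor:rate} holds. The separation condition of the second part of Theorem~\ref{thm:poly}, with $\gamma=1$, also follows from \eqref{eq:their}.

It remains to check the variation within groups. If $B=n$, then $\omega=0$. Otherwise, their bound $\delta_2$ on the score differences of consecutive items within a group satisfies
\[
\delta_2^2\ll\frac{1+\cos\{(n-B)\pi/(n-B+1)\}}{B(n-B)n^2Mh}\lesssim\frac1{B(n-B)^3n^2Mh}.
\]
Two items of one group are at most $n-B$ labels apart, and $B(n-B)\ge n-1$. So $\omega\lesssim n(n-B)\delta_2\ll(nMh)^{-1/2}$, which is $o(\Delta/B)$ by \eqref{eq:their}. Corollary~\ref{cor:rate} and the second part of Theorem~\ref{thm:poly} therefore both apply, for all large $n$, whenever the earlier theorem does.

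\end{document}
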